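\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\nn}{\mathsf n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Massively parallel solution of the three-dimensional Helmholtz equation in smooth trapping media in $\cO(k^{1+\varepsilon})$ time at most frequencies}
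\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider three-dimensional Helmholtz systems with $\cO(k^3)$ unknowns on a uniform mesh, with a smooth wave speed and a fixed smooth Cartesian perfectly matched layer (PML). For constant wave speed, a one-level Schwarz method has been observed to solve Helmholtz systems of this size in about $\cO(k)$ time on $\cO(k^3)$ processors. We construct a randomized nested solver and prove that it attains this parallel complexity, up to a factor $k^\varepsilon$, with no assumption on trapped rays. The result holds at every large wavenumber $k$ for which the inverse of the system matrix is bounded by a fixed power of $k$. The setup takes $\cO(k^{4+\varepsilon})$ operations and $\cO(k^{3+\varepsilon})$ storage. Each right-hand side is then solved to any fixed algebraic accuracy in $\cO(k^{3+\varepsilon})$ operations. The corresponding costs of classical nested dissection are of order $k^6$, $k^4$ and $k^4$. We also prove that, on a given mesh, the excluded wavenumbers in a unit interval have measure smaller than any prescribed power of $1/k$. The solver places absorbers on about $k^2$ random wave packets, which reduces the problem to a system of that size with an almost linear matrix--vector product. All bounds are asymptotic and refer to exact arithmetic with shared memory.
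\end{abstract}

\section{Introduction}
A Helmholtz discretization with a fixed number of points per wavelength has $\cO(k^d)$ unknowns, where $k$ is the wavenumber and $d$ is the dimension. Xie, Yu, Gong, Graham and Zhang~\cite{xie} set the target of solving such a system, for a single right-hand side, in $\cO(k)$ time on $\cO(k^d)$ processors. Their one-level restricted additive Schwarz method with PML transmission conditions (RAS--PML) approximately meets this target in constant-coefficient experiments. The underlying theory~\cite{gggls} counts the subdomains that a ray visits before it escapes, and so it requires a nontrapping medium.

This is a substantial restriction, since a smooth region of sufficiently low wave speed traps an open set of rays. In three dimensions, Weyl's law then suggests about $k^2$ almost real resonances per unit interval of wavenumbers. Even at a typical wavenumber one should therefore expect a condition number of order $k^3$ rather than $k$. Heuristically, an iteration that advances waves by a few wavelengths per step then needs about $k^3$ steps and $k^6$ operations, which is no better than a sparse direct solver.

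In two dimensions, nested dissection already stays within the operation budget $k^{d+1}$ of~\cite{xie}, whatever the rays do. In three dimensions it exceeds that budget by a factor $k^2$. We therefore ask whether the three-dimensional target can be met in the presence of trapping. We show that, for smooth media and away from a small set of wavenumbers, it can be met up to a factor $k^\varepsilon$.

\subsection{Related Work}
Sweeping preconditioners~\cite{ey,lsweeps} have a low cost per iteration, but their iteration counts in general media are empirical. Zepeda-N\'u\~nez and Demanet~\cite{zd} report that convergence deteriorates in resonant cavities. Cotter, Hope-Collins and Knook~\cite{cotter} prove $\cO(k)$ iteration bounds using stability estimates for star-shaped domains. The effect of trapping on GMRES is analyzed in~\cite{mgss}, deflation of near-resonant modes is studied in~\cite{dmmr}, and a two-level integral-equation preconditioner for trapping obstacles is proposed in~\cite{twolevel}. Lafontaine, Spence and Wunsch~\cite{lsw} prove that the continuous solution operator is polynomially bounded at most frequencies.

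The best general complexity bounds that we know for three-dimensional trapping media come from nested dissection~\cite{lrt}. Fast matrix multiplication lowers its setup exponent from $6$ to twice the matrix multiplication exponent, but the storage and the cost per solve remain of order $k^4$. Butterfly-compressed factorizations~\cite{liu} are cheaper in experiments; their cost estimates assume bounds on the ranks.

Our construction uses several existing ideas. Wave propagators are sparse in wave-packet frames~\cite{smith,cd}, and related bounds with damping appear in~\cite{kt}. Demanet and Ying~\cite{dy} compute such propagators by repeated squaring. Chaumont-Frelet, Dolean and Ingremeau~\cite{cdi} approximate Helmholtz solutions with about $k^{d-1/2}$ packets. Reductions to dimension $k^{d-1}$ through Poincar\'e sections are known in spectral theory~\cite{bog,nsz}; we replace the section by a random sample, in the manner of leverage-score sampling~\cite{ss}. The reduced system is solved by the block Krylov inversion of Eberly et al.~\cite{eberly}, or by deflation with a randomized range finder~\cite{hmt}.

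\subsection{The contributions of the present paper}
We work with a $C^\infty$ wave speed, a uniform mesh with $kh\simeq1$, and a smooth PML that is independent of $k$ and linear near the outer boundary. In this setting we obtain the following.
\begin{enumerate}
\item \textbf{Reduction to almost $k^2$ unknowns.} With high probability, absorbers on $\cO(k^2\log^7k)$ random wave packets remove the effect of all trapped rays. The Helmholtz system is equivalent to a system for the absorbed amplitudes. Up to a superalgebraically small error, its matrix can be applied in $\cO(k^{2+\varepsilon})$ operations.
\item \textbf{Parallel complexity under trapping.} At every large $k$ for which the discrete inverse is polynomially bounded, we prove the bounds in Table~\ref{tab}, in exact arithmetic. Setup and solution together take $\cO(k^{1+\varepsilon})$ time on $k^3$ processors with shared memory.
\item \textbf{Exceptional wavenumbers and accuracy.} We prove the required bound on the discrete inverse outside a set of wavenumbers of algebraically small measure. The results cover the $Q_1$ elements used in~\cite{xie} and also a spectral Galerkin space. With the latter, the continuous PML problem with a band-limited source is solved to any fixed algebraic accuracy at the same cost.
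\end{enumerate}
The solver is different from RAS--PML, and we make no claim about the convergence of that method.

\begin{table}[ht]
\centering
\caption{Orders of the costs in three dimensions. The second row holds under the hypotheses of Theorem~\ref{thm:main}.}\label{tab}
\begin{tabular}{lccc}
\toprule
 & Setup operations & Storage & Operations per right-hand side\\
\midrule
Classical nested dissection & $k^6$ & $k^4$ & $k^4$\\
Algorithm~\ref{alg} & $k^{4+\varepsilon}$ & $k^{3+\varepsilon}$ & $k^{3+\varepsilon}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Paper Organization}
Section~\ref{sec:form} describes the problem, its discretization and the wave packets. Section~\ref{sec:nested} defines the solver, states the main results and proves them. Section~\ref{sec:concl} lists the questions that remain open.

\section{Problem formulation and the wave-packet decomposition}\label{sec:form}

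\subsection{The Helmholtz problem}\label{ssec:problem}
Let $\Omega=(0,1)^3$ and $\Omega_{\rm int}=(\kappa,1-\kappa)^3$, with $0<\kappa<1/2$. The wave speed $c\in C^\infty(\R^3)$ is positive and $\supp(1-c)\subset\Omega_{\rm int}$. Nothing is assumed about its rays. The PML scaling function $g\in C^\infty(\R)$ is convex and satisfies
\[
g=0\text{ on }(-\infty,0],\qquad g'>0\text{ on }(0,\infty),\qquad g''=0\text{ on }[\kappa_{\rm lin},\infty)
\]
for some $\kappa_{\rm lin}<\kappa$. The last condition is also imposed in~\cite{gggls,ags}. The data $c$, $g$ and $\kappa$ are independent of $k$. Set
\[
\sigma(t)=g'(\kappa-t)+g'(t-1+\kappa),\quad \gamma_i=1+\ii\sigma(x_i),\quad D=\operatorname{diag}(\gamma_i^{-2}),\quad \beta=(\gamma_i'\gamma_i^{-3})_{i=1}^3 .
\]
The truncated problem is to find $u\in H^1_0(\Omega)$ such that, for all $v\in H_0^1(\Omega)$,
\begin{equation}\label{eq:weak}
a(u,v):=\int_\Omega\Big(k^{-2}(D\nabla u)\cdot\nabla\bar v-k^{-2}(\beta\cdot\nabla u)\bar v-c^{-2}u\bar v\Big)=\int_\Omega f\bar v .
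\end{equation}
We use the norm $\|u\|_{H^1_k}^2=\|u\|_{L^2}^2+k^{-2}\|\nabla u\|_{L^2}^2$. For the error caused by the PML truncation itself, see~\cite{ags}.

\subsection{The Galerkin system}\label{ssec:galerkin}
Fix $\omega_0>0$. The mesh size $h$ satisfies $1/h\in\mathbb N$ and
\begin{equation}\label{eq:res}
\omega_0\le\omega:=(kh)^2\le2\min c^2 .
\end{equation}
Thus $h\simeq k^{-1}$. For $c\ge1$ and $\omega_0\le1/4$, this includes the values $kh=1/2$ and $kh=1$ used in~\cite{xie}.

Throughout, $h$ is sufficiently small and $\cL=\log(1/h)$. Constants in $\lesssim$ and $\simeq$ may depend on the fixed data and on fixed exponents, but not on $h$ or $\omega$. A quantity is $\cO(h^\infty)$ if its norm is at most $C_nh^n$ for every $n$. For a matrix $T$, we write $|T|=(T^*T)^{1/2}$, and $\nn(T,t)$ is the number of singular values of $T$ in $[0,t]$.

\paragraph{Reflection and discretization.}
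Extend $c$ and $\sigma$ to be even and $2$-periodic in each variable. The extensions are smooth. Let $a_\T$ be the form in~\eqref{eq:weak} with integration over $\T=(\R/2\Z)^3$. Let $\cH=\ell^2(h\Z^3/2\Z^3)$, with the Euclidean norm. For $u\in\cH$ put
\[
u_h=\sum_{x\in h\Z^3}u(x)\,\varphi\Big(\frac{\cdot-x}{h}\Big),\qquad \varphi(s)=\prod_{i=1}^3\varphi_0(s_i).
\]
We allow two choices of $\varphi_0$.
\begin{enumerate}
\item[(i)] The hat function, which gives $Q_1$ elements.
\item[(ii)] The Meyer scaling function, which gives a spectral method. Here $\widehat\varphi_0$ is smooth, real, even, supported in $[-4\pi/3,4\pi/3]$ and equal to $1$ on $[-2\pi/3,2\pi/3]$, and $\sum_j\widehat\varphi_0(\cdot+2\pi j)^2=1$.
\end{enumerate}
With $\|v\|_\T^2=h^{-3}\int_\T|v|^2$, both choices give $\|u_h\|_\T\simeq\|u\|$ and $\|h\nabla u_h\|_\T\lesssim\|u\|$. In case (ii), the functions $u_h$ include all trigonometric polynomials with frequencies in $[-2/h,2/h]^3$.

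Define $A$ on $\cH$ by $\ip{Au}{v}=\omega h^{-3}a_\T(u_h,v_h)$. Then $\|A\|\lesssim1$ and $A=A_{\rm st}-\omega A_{\rm ms}$. For fixed $h$ the two matrices are independent of $k$, and $A_{\rm ms}\simeq I$ is Hermitian. Let $P$ be the orthogonal projection onto the space $\cH_{\rm odd}$ of vectors that are odd in each variable. It commutes with $A$. The functions $u_h|_\Omega$ with $u\in\cH_{\rm odd}$ form a subspace of $H^1_0(\Omega)$, and the Galerkin discretization of~\eqref{eq:weak} in this subspace is
\begin{equation}\label{eq:system}
A_hu=F,\qquad A_h:=A|_{\cH_{\rm odd}}.
\end{equation}
Here $\ip Fv=\omega h^{-3}\int_\T f\,\overline{v_h}$, with $f$ extended oddly. In case (i), $A_h$ is a multiple of the usual $Q_1$ matrix.

\paragraph{Stencil and symbol.}
We have $(Au)(x)=\sum_{\nu\in\Z^3}a_\nu(x;h)u(x+h\nu)$, where
\[
a_\nu(x;h)=\int_{\R^3}\Big[D\nabla\varphi(s-\nu)\cdot\nabla\varphi(s)-h\beta\cdot\nabla\varphi(s-\nu)\varphi(s)-\omega c^{-2}\varphi(s-\nu)\varphi(s)\Big]\,ds
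\]
and $D,\beta,c$ are evaluated at $x+hs$. These coefficients are smooth in $(x,h)\in\T\times[0,1]$, and all their derivatives decay rapidly in $\nu$. On the phase space $\T\times(\R/2\pi\Z)^3$, define
\begin{equation}\label{eq:symbol}
p(x,\xi)=\sum_\nu a_\nu(x;0)e^{\ii\nu\cdot\xi}=\mathsf m(\xi)\Big(\sum_{i=1}^3\gamma_i^{-2}\Lambda(\xi_i)-\omega c^{-2}\Big).
\end{equation}
In case (i), $\mathsf m=\prod_i\frac{2+\cos\xi_i}{3}$ and $\Lambda(t)=\frac{6(1-\cos t)}{2+\cos t}$. In case (ii), $\mathsf m=1$ and $\Lambda(t)=\sum_j(t+2\pi j)^2\widehat\varphi_0(t+2\pi j)^2$. In both cases $\Lambda\ge0$ vanishes only at $0$ modulo $2\pi$, and $\Lambda'\neq0$ wherever $0<\Lambda\le2$.

Write $p=p_1-\ii p_2$ with $p_1,p_2$ real. Since $\im\gamma_i^{-2}=-2\sigma(1+\sigma^2)^{-2}$, we have $p_2\ge0$. Let $\Phi_t$ be the flow of $\dot x=\nabla_\xi p_1$, $\dot\xi=-\nabla_xp_1$.

\subsection{The wave-packet decomposition}
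\paragraph{Cartesian covering.}
Let $H=2/\lceil h^{-1/2}\rceil$, and let $Q$ be the power of two with $4H/h\le Q<8H/h$. Fix a real $\chi\in C_c^\infty((-1,1)^3)$, even in each variable, with $\sum_{j\in\Z^3}\chi(\cdot-j)^2=1$. The squares of $\chi_y=\chi((\cdot-y)/H)$, $y\in H\Z^3/2\Z^3$, form a partition of unity subordinate to overlapping cubes of side $2H$.

For $\zeta=(y,\xi)$ and a Schwartz function $\phi$, define $\psi[\zeta,\phi]\in\cH$ by
\[
\psi[\zeta,\phi](x)=Q^{-3/2}\sum_{x'\in x+2\Z^3}\phi\Big(\frac{x'-y}{H}\Big)e^{\ii\xi\cdot(x'-y)/h}.
\]
Changing the representative of $\xi$ only changes a unimodular factor. Let $\cZ$ be the set of phase-space points with $y\in H\Z^3$ and $\xi\in(2\pi/Q)\Z^3$, so that $\#\cZ\simeq h^{-3}$. The \emph{wave packets} are $\psi_z=\psi[z,\chi]$, $z\in\cZ$. The coordinate reflections permute them up to unimodular factors.

Let $d_iu=u(\cdot+he_i)-u$. The discrete Plancherel identity gives
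\begin{equation}\label{eq:planch}
\sum_\xi|\ip u{\psi_{(y,\xi)}}|^2=\|\chi_yu\|^2,\qquad
\sum_\xi|e^{\ii\xi_i}-1|^2|\ip u{\psi_{(y,\xi)}}|^2=\|d_i(\chi_yu)\|^2 .
\end{equation}
Hence the matrix $\Psi$ with columns $\psi_z$ satisfies $\Psi\Psi^*=I$. Both $\Psi$ and $\Psi^*$ are applied by one FFT per cube. We write $[T]=\Psi^*T\Psi$, so that $[T_1T_2]=[T_1][T_2]$ and $T=\Psi[T]\Psi^*$.

\paragraph{Localization.}
Let $w(\zeta,\zeta')=1+h^{-1/2}\dist(\zeta,\zeta')$. This weight satisfies $w(\zeta,\zeta'')\le w(\zeta,\zeta')w(\zeta',\zeta'')$ and $\#\{z\in\cZ:w(\zeta,z)\le r\}\lesssim r^6$. For $\phi$ in a bounded subset of the Schwartz space $\mathcal S$ and for every $n$,
\begin{equation}\label{eq:decay}
\sum_{z\in\cZ}|\ip{\psi[\zeta,\phi]}{\psi_z}|\,w(\zeta,z)^n\le C_n .
\end{equation}
Indeed, decay in position follows from the decay of $\phi$. Each summation by parts in $x$ gains a factor $h/H\simeq h^{1/2}$ divided by the distance in frequency.

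Applying $A$ to $\psi[\zeta,\phi]$ replaces $\phi(s)$ by $\sum_\nu a_\nu(y+Hs;h)e^{\ii\nu\cdot\xi}\phi(s+h\nu/H)$. Taylor's formula therefore gives
\begin{equation}\label{eq:expand}
A\psi[\zeta,\phi]=\psi\Big[\zeta,\ p\phi+H(s\cdot\nabla_xp)\phi-\ii\frac hH\nabla_\xi p\cdot\nabla\phi+h\phi_1\Big].
\end{equation}
Here $p$ and its derivatives are evaluated at $\zeta$, and $\phi_1$ stays in a bounded subset of $\mathcal S$ when $\phi$ does. The same formula holds for $A^*$, with $\bar p$ in place of $p$.

\section{Nested wave-packet method and its analysis}\label{sec:nested}

\subsection{Nested wave-packet method}
The method has three levels, whose dimensions are about $k^3$, $k^2$ and $k$.

On the first level we use a weakly absorbing problem. Set
\begin{equation}\label{eq:E}
\eta=h\cL^2,\qquad U(t)=e^{-\ii tA},\qquad E=-\ii\eta(A-\ii\eta)^{-1}=\eta\int_0^\infty e^{-\eta t}U(t)\,dt .
\end{equation}
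The integral converges by Lemma~\ref{lem:energy} below.

To reach the second level, we move this absorption onto a small set of packets. Form $\Gamma\subset\cZ$ by including each $z$ independently with probability
\begin{equation}\label{eq:prob}
\varpi_z=\frac{h\cL^5}{|p(z)|+h^{1/2}}\le h^{1/2}\cL^5\le 1 .
\end{equation}
Let $N=\#\Gamma$, and let $W:\mathbb C^N\to\cH_{\rm odd}$ have the columns $\varpi_z^{-1/2}P\psi_z$, $z\in\Gamma$. Then $\mathbb E\,WW^*$ is the identity on $\cH_{\rm odd}$, and $\|W\|\lesssim h^{-1/2}$. Define
\begin{equation}\label{eq:K}
A_\Gamma=A_h-\ii\eta WW^*,\qquad Z=-\ii\eta A_\Gamma^{-1},\qquad K=I-W^*ZW .
\end{equation}
The $N\times N$ matrix $K$ plays the role of the interface matrix in a substructured Schwarz method. Solving with $K$ returns to each absorber the amplitude that it has removed.

On the third level, $K$ is inverted using blocks of about $k$ vectors. We give a \emph{Krylov variant} (Lemma~\ref{lem:krylov}) and a \emph{deflation variant} (Lemma~\ref{lem:deflate}). A small parameter $\delta\in(0,1/4)$ controls the sparse approximations.

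\begin{algo}[Nested wave-packet solver]\label{alg}\leavevmode

\noindent\emph{Setup.}
\begin{enumerate}
\item Draw $\Gamma$ with the probabilities~\eqref{eq:prob}.
\item Build approximations $\widetilde Z$ and $\widetilde K$ of $Z$ and $K$ by truncated repeated squaring of $[U(1)]$, as in Lemma~\ref{lem:sparse}.
\item Build a solver for $\widetilde K$, as in Lemma~\ref{lem:krylov} or Lemma~\ref{lem:deflate}.
\end{enumerate}
\emph{Solution for a right-hand side $F$.}
\begin{enumerate}
\setcounter{enumi}{3}
\item Compute $\tilde b=\ii\eta^{-1}W^*\widetilde ZF$, and solve $\widetilde Ky\approx\tilde b$ with the solver from Step 3.
\item Return $B_hF:=\widetilde Z(\ii\eta^{-1}F+Wy)$.
\end{enumerate}
\end{algo}

The algorithm traces no rays and uses no information about the trapped set.

\subsection{Main results}
We state the equivalence of the first two levels, then the complexity bounds, and finally the estimates showing that their hypotheses usually hold. The assumptions of Sections~\ref{ssec:problem} and~\ref{ssec:galerkin} are in force throughout.

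\subsubsection{Algebraic equivalence}
\begin{theorem}[Reduction to the sampled packets]\label{thm:reduce}
With probability $1-\cO(h^\infty)$, we have $N\le h^{-2}\cL^7$, the matrix $A_\Gamma$ is invertible, $\|Z\|\le8$ and $\|K\|\le10$. On the same event the following hold.
\begin{enumerate}
\item[(a)] For $F\in\cH_{\rm odd}$ and $y\in\mathbb C^N$, put $b=\ii\eta^{-1}W^*ZF$ and $u=Z(\ii\eta^{-1}F+Wy)$. Then
\begin{equation}\label{eq:residual}
F-A_hu=\ii\eta W(Ky-b).
\end{equation}
\item[(b)] $\nn(K,t)\le\nn(A_h,50\eta t)$ for $0\le t\le1/62$.
\end{enumerate}
\end{theorem}

\subsubsection{Parallel complexity}
We count exact arithmetic operations, comparisons, evaluations of elementary functions and random draws at unit cost. The values of $c$, $\sigma$ and $a_\nu$ are given. The \emph{work} is the number of operations, and the \emph{depth} is the length of the longest chain of dependent operations. With shared memory, work $\mathcal W$ and depth $\mathcal D$ give time $\cO(\mathcal W/\mathcal P+\mathcal D)$ on $\mathcal P$ processors~\cite{brent}, up to logarithmic factors for scheduling.

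\begin{theorem}[Complexity without a nontrapping assumption]\label{thm:main}
Let $\varepsilon>0$ and $M\ge1$. There are $\delta=\delta(\varepsilon)>0$ and $C,k_0>0$ such that the following holds. Suppose that $k\ge k_0$, that \eqref{eq:res} holds, and that $A_h$ is invertible with
\begin{equation}\label{eq:poly}
\|A_h^{-1}\|\le k^M .
\end{equation}
Then, with probability at least $1-k^{-M}$, the Krylov variant of Algorithm~\ref{alg} produces a linear map $B_h$ such that
\[
\|I-A_hB_h\|\le k^{-M},
\]
and the costs satisfy the following bounds.
\begin{enumerate}
\item[(a)] The setup has work at most $Ck^{4+\varepsilon}$.
\item[(b)] Each application of $B_h$ has work at most $Ck^{3+\varepsilon}$.
\item[(c)] Both have depth at most $Ck^{1+\varepsilon}$ and use storage at most $Ck^{3+\varepsilon}$.
\end{enumerate}
In particular, \eqref{eq:system} is solved to relative residual $k^{-M}$ in time $\cO(k^{1+\varepsilon})$ on $k^3$ processors. The same conclusions hold for the deflation variant if, in addition,
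\begin{equation}\label{eq:count}
\nn(A_h,h^2)\le h^{-1-\delta}.
\end{equation}
\end{theorem}

\begin{remark}[Scope of Theorem~\ref{thm:main}]
No rounding-error analysis is given. The Krylov variant works with moments of a matrix and should be expected to be unstable in floating-point arithmetic. For this reason we include the deflation variant, whose third level uses only Chebyshev iteration and orthogonalization. The constants and logarithms are not optimized, and $k_0$ is far beyond the practical range.
\end{remark}

\subsubsection{Exceptional wavenumbers and accuracy}
\begin{theorem}[The hypotheses hold at most wavenumbers]\label{thm:most}
Let $n\ge5$ be an integer. Let $h$ be sufficiently small, and let $\mathcal I=[k_*,k_*+1]$ be an interval of wavenumbers on which \eqref{eq:res} holds with this fixed $h$.
\begin{enumerate}
\item[(a)] The bound $\|A_h^{-1}\|\le h^{-2n}$ holds for all $k\in\mathcal I$ outside a set of measure at most $C_nh^{n-3}$.
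\item[(b)] We have $\int_{\mathcal I}\nn(A_h,h^2)\,dk\lesssim h^{-1}\cL^4$. Hence \eqref{eq:count} holds for all $k\in\mathcal I$ outside a set of measure $\cO(h^\delta\cL^4)$.
\end{enumerate}
\end{theorem}

At fixed $kh$, the $Q_1$ solution suffers from pollution. The spectral space avoids this at no extra cost.

\begin{corollary}[Accuracy for the continuous problem]\label{cor:pde}
Use the space {\rm(ii)}, assume \eqref{eq:poly}, and let $B_h$ satisfy the conclusion of Theorem~\ref{thm:main} with $2M$ in place of $M$. Let $f$ be a linear combination of the functions $\prod_i\sin(\pi j_ix_i)$ with $j_i\in\mathbb N$ and $\pi j_ih\le3/2$. For large $k$, problem \eqref{eq:weak} has a unique solution $u$, and
\[
\|u-(B_hF)_h\|_{H^1_k(\Omega)}\lesssim k^{-M}\|f\|_{L^2(\Omega)} .
\]
\end{corollary}

\subsection{Proof of algebraic equivalence}
We first show that $A$ is almost dissipative, and then that $U(t)$ transports packets along $\Phi$. Because the packets move, no single packet carries much of $E$. This is what makes the sampling succeed.

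\subsubsection{Symbol and energy estimates}
The argument for part (b) of the next lemma is a lattice version of one in~\cite{gggls,ags}.

\begin{lemma}[Properties of the symbol]\label{lem:symbol}
{\rm(a)} $\nabla_\xi p_1\ne0$ on $\{p=0\}$. {\rm(b)} If $x_i\in\supp\sigma$ and $\xi_i=0$ for some $i$, then $p(\Phi_{-t}(x,\xi))\ne0$ for some $t\ge0$.
\end{lemma}
\begin{proof}
On $\{p=0\}$, the imaginary part of~\eqref{eq:symbol} gives $\sigma(x_l)\Lambda(\xi_l)=0$ for all $l$. The real part then gives $\sum_l\Lambda(\xi_l)=\omega c^{-2}\in(0,2]$. Since $\Lambda'(0)=0$, and $\sigma'=0$ wherever $\sigma=0$, Hamilton's equations on this set read
\[
\dot x_l=\mathsf m\Lambda'(\xi_l),\qquad \dot\xi=\mathsf m\omega\nabla c^{-2}.
\]
Some index $l$ has $0<\Lambda(\xi_l)\le2$, and so $\Lambda'(\xi_l)\ne0$. This proves (a).

For (b), suppose that the backward trajectory stays in $\{p=0\}$. Since $c=1$ near the plane on which the $i$th coordinate equals $x_i$, the equations above show that $\xi$ and $x_i$ are constant. Thus $x_l$ moves at a constant nonzero speed and reaches $\{\sigma>0\}$ with $\Lambda(\xi_l)>0$. This is a contradiction.
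\end{proof}

Fix an integer $n\ge1$ and define
\[
\mu_i(x)=\sigma(x_i)+h^{2n},\qquad \|u\|_\mu^2=\sum_i\|\mu_i^{1/2}u\|^2,\qquad |u|_\mu^2=\sum_i\|\mu_i^{1/2}d_iu\|^2 .
\]
The weighted estimates below are needed only for Theorem~\ref{thm:most}.

\begin{lemma}[Energy estimates]\label{lem:energy}
We have $\mu_i(x)\simeq\mu_i(x')$ whenever $|x-x'|\lesssim h^{1/2}$. For all $u\in\cH$,
\begin{align}
\im\ip{Au}u&\le C_0h^2\|u\|^2,\label{eq:diss}\\
\im\ip{Au}u&\le C_nh^{3/2}\|u\|_\mu^2,\label{eq:diss2}\\
|u|_\mu^2&\lesssim\|Au\|\|u\|+h^{3/2}\|u\|_\mu^2+h^{2n}\|u\|^2 .\label{eq:diss3}
\end{align}
In particular, $\|U(t)\|\le e^{C_0h^2t}$ for $t\ge0$.
\end{lemma}
\begin{proof}
The Landau--Kolmogorov inequality, applied to the nondecreasing function $g'$ on half-lines $(-\infty,t]$, gives $|\sigma'|\le C_j\sigma^{1-1/j}$ for every $j\ge2$. Taking $j=8n$ and writing $\sigma_i=\sigma(x_i)$, we obtain
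\[
\sigma_i'^2/\sigma_i\lesssim\min\{1,h^{-1/2}\mu_i\},\qquad |\nabla\mu_i|\lesssim h^{-1/4}\mu_i,
\]
where the quotient is zero when $\sigma_i=0$. The second bound proves the first assertion. Since $h^{2n}\le\mu_i\lesssim1$, it also gives $\mu_i(x)\lesssim(1+|x-x'|/h)^{4n}\mu_i(x')$ for all $x,x'$.

Let $\varphi^\sharp$ be the rapidly decreasing function with Fourier transform $\widehat\varphi/\mathsf m$. Its integer translates are biorthogonal to those of $\varphi$, so that
\[
d_iu(x)=h^{-3}\int_{\R^3}\int_0^1h\partial_iu_h(x'+the_i)\,\varphi^\sharp\Big(\frac{x'-x}{h}\Big)\,dt\,dx' .
\]
Schur's test now yields
\[
\|\mu_i^{1/2}u_h\|_\T\lesssim\|\mu_i^{1/2}u\|,\qquad
\|\mu_i^{1/2}d_iu\|\lesssim\|\mu_i^{1/2}h\partial_iu_h\|_\T .
\]
Finally, $-\im\gamma_i^{-2}\simeq\sigma_i$ and $|\beta_i|\le|\sigma_i'|$. By Young's inequality,
\[
\im\ip{Au}u\le\sum_i\Big(-C^{-1}\|\sigma_i^{1/2}h\partial_iu_h\|_\T^2+Ch^2\|\sigma_i'\sigma_i^{-1/2}u_h\|_\T^2\Big).
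\]
The three estimates follow. For \eqref{eq:diss3} we also use $\|h\partial_iu_h\|_\T\lesssim\|u\|$.
\end{proof}

\subsubsection{Propagation of wave packets}
The proof of the next lemma adapts the parametrix argument of~\cite{smith} to a lattice operator with damping; compare~\cite{kt}.

\begin{lemma}[Localization of the propagator]\label{lem:prop}
For all $n$ and $T_0$ there is $C$ such that
\[
\sum_{z'\in\cZ}|\ip{U(t)\psi_z}{\psi_{z'}}|\,w(\Phi_{ht}z,z')^n\le C,\qquad z\in\cZ,\quad 0\le t\le T_0/h .
\]
\end{lemma}
\begin{proof}
Put $\|v\|_\zeta=\sum_{z'}|\ip v{\psi_{z'}}|w(\zeta,z')^n$ and $\mathcal N(t)=\max_z\|U(t)\psi_z\|_{\Phi_{ht}z}$. Expanding $v$ in packets and using the Lipschitz continuity of $\Phi_{ht}$, we get
\begin{equation}\label{eq:submult}
\|U(t)v\|_{\Phi_{ht}\zeta}\lesssim\mathcal N(t)\|v\|_\zeta,\qquad 0\le t\le T_0/h .
\end{equation}
Let $\zeta(t)=(y(t),\xi(t))$ be a continuous lift of $\Phi_{ht}z$, and define
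\[
v(t)=\alpha(t)\psi[\zeta(t),\chi],\qquad \alpha(t)=\exp\Big(-\ii\int_0^t(p-\xi\cdot\nabla_\xi p_1)(\zeta(t'))\,dt'\Big).
\]
Direct differentiation gives
\[
\partial_t\psi[\zeta,\chi]=\psi\Big[\zeta,\ -\frac hH\nabla_\xi p_1\cdot\nabla\chi-\ii H(s\cdot\nabla_xp_1)\chi-\ii(\xi\cdot\nabla_\xi p_1)\chi\Big].
\]
Combining this with~\eqref{eq:expand}, we find
\[
r(t):=(\partial_t+\ii A)v=\alpha\,\psi\Big[\zeta,\ H(s\cdot\nabla_xp_2)\chi-\ii\frac hH\nabla_\xi p_2\cdot\nabla\chi+\ii h\phi_1\Big].
\]
The function $p_2$ is nonnegative with bounded second derivatives, so $|\nabla p_2|\lesssim p_2^{1/2}$. By~\eqref{eq:decay},
\[
\|r(t)\|_{\zeta(t)}\lesssim|\alpha(t)|\big(h+(hp_2(\zeta(t)))^{1/2}\big).
\]
Since $|\alpha(t)|=\exp(-\int_0^tp_2)$, we have $|\alpha|\le1$ and $\int_0^tp_2|\alpha|^2\le1/2$. The Cauchy--Schwarz inequality gives $\int_0^t\|r\|_\zeta\lesssim ht+(ht)^{1/2}$.

Duhamel's formula $U(t)\psi_z=v(t)-\int_0^tU(t-t')r(t')\,dt'$ and~\eqref{eq:submult} now imply
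\[
\mathcal N(t)\le C+C\big(ht+(ht)^{1/2}\big)\sup_{t'\le t}\mathcal N(t').
\]
Hence $\mathcal N(t)\le2C$ as long as $ht$ is below a small constant. A bounded number of applications of~\eqref{eq:submult} extends the bound to $ht\le T_0$.
\end{proof}

\subsubsection{Sampling the absorption}
Let $Y=(|E|+|E^*|)^{1/2}$. By~\eqref{eq:diss} we have $\|E\|\le2$. Therefore $\|Y\|\le2$, and also $\|Y^{-1}\|^2\le\|E^{-1}\|\lesssim\eta^{-1}$. Both $E$ and $Y$ commute with $P$.

\begin{lemma}[Weight of a single packet]\label{lem:lev}
We have $\|Y\psi_z\|^2\lesssim\cL^{-2}\varpi_z$ for all $z\in\cZ$, and $\sum_z\varpi_z\lesssim h^{-2}\cL^6$. In particular, $\tr|E|\lesssim h^{-2}\cL^4$.
\end{lemma}
\begin{proof}
For $\tau\ge\eta$, let $R_\tau=(A-\ii\tau)^{-1}=\ii\int_0^\infty e^{-\tau t}U(t)\,dt$, so that $\|R_\tau\|\le2/\tau$. By~\eqref{eq:expand},
\begin{equation}\label{eq:Rpsi}
(p(z)-\ii\tau)R_\tau\psi_z=\psi_z-h^{1/2}R_\tau\psi[z,\phi_z],
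\end{equation}
with $\phi_z$ bounded in $\mathcal S$. Moreover, $|p-\ii\tau|\ge|p|$ because $p_2\ge0$. We claim that
\begin{equation}\label{eq:entry}
|\ip{R_\tau\psi_z}{\psi_{z'}}|\lesssim h^{-1/2},\qquad z,z'\in\cZ .
\end{equation}
By Lemma~\ref{lem:symbol}(a) and compactness, there is $c_0>0$ with $|\nabla_\xi p_1|\ge c_0$ on $\{|p|\le c_0\}$. If $|p(z)|>c_0$, then \eqref{eq:entry} follows from~\eqref{eq:Rpsi}, since $\tau\ge h$. If $|p(z)|\le c_0$, then $\dist(\Phi_tz,\Phi_{t'}z)\gtrsim|t-t'|$ for $t,t'$ in a fixed short interval $[0,T_0]$. Let $t_*\in[0,T_0/h]$ minimize $\dist(\Phi_{ht}z,z')$. Lemma~\ref{lem:prop} gives
\[
|\ip{R_\tau\psi_z}{\psi_{z'}}|\lesssim\int_0^{T_0/h}\frac{dt}{(1+h^{1/2}|t-t_*|)^2}+\int_{T_0/h}^\infty e^{-\eta t/2}\,dt\lesssim h^{-1/2}.
\]
This proves the claim.

Now expand $\psi[z,\phi_z]$ in packets in~\eqref{eq:Rpsi}, and use \eqref{eq:decay} and~\eqref{eq:entry}. We obtain $|p(z)|\,|\ip{R_\tau\psi_z}{\psi_z}|\lesssim1$. Thus
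\begin{equation}\label{eq:diag}
|\ip{R_\tau\psi_z}{\psi_z}|\lesssim\min\big\{(|p(z)|+h^{1/2})^{-1},\ \tau^{-1}\big\}.
\end{equation}

With $T=A-\ii\eta$, we have $(T-\ii t)(T-\ii t)^*\le2(TT^*+t^2)$. Consequently,
\[
|E|=\frac{2\eta}\pi\int_0^\infty(TT^*+t^2)^{-1}\,dt\le\frac{4\eta}\pi\int_\eta^\infty R_\tau^*R_\tau\,d\tau .
\]
The same bound holds for $|E^*|$, with $R_\tau R_\tau^*$ in the integral. By~\eqref{eq:diss}, both $\|R_\tau v\|^2$ and $\|R_\tau^*v\|^2$ are at most $2\tau^{-1}|\ip{R_\tau v}v|$. Inserting~\eqref{eq:diag} and integrating, we get
\[
\|Y\psi_z\|^2\lesssim\frac{\eta\cL}{|p(z)|+h^{1/2}}=\cL^{-2}\varpi_z .
\]

Finally, Lemma~\ref{lem:symbol}(a) shows that $\{|p|\le t\}$ has volume $\cO(t)$. The cells of the lattice $\cZ$ have diameter $\simeq h^{1/2}$ and volume $\simeq h^3$. Hence $\#\{z:|p(z)|\le t\}\lesssim th^{-3}$ for $t\ge h^{1/2}$. Dyadic summation gives the bound on $\sum_z\varpi_z$. The trace bound follows from $\Psi\Psi^*=I$.
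\end{proof}

We use two standard tail bounds. The matrix Bernstein inequality~\cite[Theorem~1.4]{tropp} applies to independent, mean-zero, Hermitian matrices $X_z$ of size $n_0$. If $\|X_z\|\le b_0$ and $\|\sum\mathbb EX_z^2\|\le v_0$, it states that
\[
\mathbb P\Big(\Big\|\sum X_z\Big\|\ge t\Big)\le2n_0\exp\Big(-\frac{t^2}{2v_0+2b_0t/3}\Big).
\]
Chernoff's bound states that a sum of independent indicators is at least $t$ with probability at most $2^{-t}$, provided that $t$ is at least six times its mean.

\begin{proof}[Proof of Theorem~\ref{thm:reduce}]
The bound on $N$ follows from Lemma~\ref{lem:lev} and Chernoff's bound. We now work on $\cH_{\rm odd}$. Put $v_z=YP\psi_z$ and
\[
\mathcal E=Y(I-WW^*)Y=\sum_{z\in\cZ}\big(1-\varpi_z^{-1}\mathbf 1_{z\in\Gamma}\big)v_zv_z^* .
\]
By Lemma~\ref{lem:lev}, the summands have norm at most $b_0=\max_z\|v_z\|^2/\varpi_z\lesssim\cL^{-2}$. Their second moments sum to at most $b_0Y^2\le4b_0$. Hence $\|\mathcal E\|\le1/2$ with probability $1-\cO(h^\infty)$, and we assume this from now on.

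The polar decomposition gives $E=|E^*|^{1/2}\mathcal U|E|^{1/2}$ with $\mathcal U$ unitary. Therefore $E=YXY$ with $\|X\|\le1$. We have
\[
A_\Gamma=(A_h-\ii\eta)\big(I-E(I-WW^*)\big),\qquad E(I-WW^*)=Y(X\mathcal E)Y^{-1}.
\]
Thus $A_\Gamma$ is invertible and
\begin{equation}\label{eq:Z}
Z=\sum_{j\ge0}\big(E(I-WW^*)\big)^jE=\sum_{j\ge0}Y(X\mathcal E)^jXY .
\end{equation}
Also $\|YW\|^2=\|Y^2-\mathcal E\|\le9/2$. It follows that $\|Z\|\le8$ and $\|K\|\le10$, and that $EW$, $W^*E$ and $W^*EW$ have norm at most $5$.

In (a), we have $A_\Gamma u=F-\ii\eta Wy$ and $W^*u=b+y-Ky$. These two identities give~\eqref{eq:residual}.

For (b), take $F=0$, so that $u=ZWy$, and put $v=Eu$. Since $I-E=(A_h-\ii\eta)^{-1}A_h$, \eqref{eq:residual} gives
\[
A_hv=-\ii\eta EWKy,\qquad u=v+EWKy .
\]
Therefore $y=Ky+W^*u=Ky+W^*Eu+W^*EWKy$, and
\[
\|y\|\le6\|Ky\|+5\|u\|\le31\|Ky\|+5\|v\| .
\]
Suppose that $\|Ky\|\le t\|y\|$ on a subspace, with $t\le1/62$. On that subspace $\|y\|\le10\|v\|$, so $y\mapsto v$ is injective and $\|A_hv\|\le50\eta t\|v\|$. The min--max principle proves (b).
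\end{proof}

\subsection{Proof of the complexity bounds}
In this subsection, $\tO(\cdot)$ hides a factor $Ch^{-C_1\delta}$, where $C_1$ is an absolute constant. We put
\[
q=\lceil h^{-\delta}\rceil,\qquad q'=\lceil qh^{-1/2}\rceil,\qquad J=\lceil\cL^{3/2}\rceil .
\]
Note that $e^{-c_1J}=\cO(h^\infty)$ for every fixed $c_1>0$.

\subsubsection{Sparse construction of the reduced operator}
\begin{lemma}[Cost of the first two levels]\label{lem:sparse}
With probability $1-\cO(h^\infty)$, one can construct linear maps $\widetilde Z=Z+\cO(h^\infty)$ and $\widetilde K=K+\cO(h^\infty)$ with work $\tO(h^{-3})$. Applying $\widetilde Z$, $W$ or $W^*$ takes work $\tO(h^{-3})$. Applying $\widetilde K$ or $\widetilde K^*$ takes work $\tO(h^{-2})$. All these computations have depth $\tO(1)$.
\end{lemma}
\begin{proof}
\emph{Step 1: doubling formulas.}
Let $\rho_j(t)=t^je^{-t}/j!$, and define
\[
E_l(t)=\eta\int_0^t\rho_{l-1}(\eta t')U(t')\,dt',\qquad 1\le l\le J .
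\]
Then $E^l=E_l(\infty)$. Let $t_0$ be the power of two in $[1/h,2/h)$. Since $\rho_j(t)\le2^je^{-t/2}$, we have
\[
\|E^l-E_l(t_0)\|\lesssim2^Je^{-\cL^2/4}=\cO(h^\infty).
\]
The binomial theorem gives
\begin{equation}\label{eq:double}
U(2t)=U(t)^2,\qquad E_l(2t)=E_l(t)+U(t)\sum_{j=0}^{l-1}\rho_j(\eta t)E_{l-j}(t),
\end{equation}
and the weights $\rho_j(\eta t)$ sum to at most one.

Let $t\le t_0$. By Lemma~\ref{lem:prop}, all columns of $[U(t)]$ and $[E_l(t)]$ have $\ell^1$ norm $\cO(1)$. Column $z$ of $[U(t)]$ has $\ell^1$ norm $\cO(h^\infty)$ outside the set $\{z':w(\Phi_{ht}z,z')\le h^{-\delta/7}\}$. This set has at most $q$ elements. The trajectory has bounded length, so the union of these sets over $t\le t_0$ has at most $q'$ elements. Thus, up to $\cO(h^\infty)$ in $\ell^1$, the columns of $[U(t)]$ are $q$-sparse and those of $[E_l(t)]$ are $q'$-sparse.

\emph{Step 2: starting values.}
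Truncate the stencil of $A$ to $|\nu|\le q$ and the exponential series to degree $J$. Up to $\cO(h^\infty)$, this represents $U(1)$ and each $E_l(1)$ by a stencil $(b_\nu(x))_{|\nu|\le qJ}$, computed with work $\tO(h^{-3})$. Up to a known phase, its matrix entry from $z=(y,\xi)$ to $z'=(y',\xi')$ is
\[
\sum_\nu e^{\ii\nu\cdot\xi}\,Q^{-3}\sum_xb_\nu(x)\chi_y(x+h\nu)\chi_{y'}(x)e^{\ii(\xi-\xi')\cdot x/h}.
\]
For each $\nu$ and each pair of neighbouring cubes, one FFT gives the inner sum for all $\xi-\xi'$. Hence all entries with $w(z,z')\le h^{-\delta/7}$ are obtained with work $\tO(h^{-3})$. The other entries are $\cO(h^\infty)$ by Lemma~\ref{lem:prop} and are discarded.

\emph{Step 3: truncated doubling.}
Apply~\eqref{eq:double} for $t=1,2,4,\dots,t_0/2$. Compute all columns of $[U(2t)]$ and keep the $q$ largest entries of each. For $[E_l(2t)]$, compute only the columns $z\in\Gamma$ and keep the $q'$ largest entries of each.

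Suppose that $v$ is within $\epsilon_0$ of an $r$-sparse vector in $\ell^1$. Keeping the $r$ largest entries of an approximation $\tilde v$ gives a vector within $2\|\tilde v-v\|_{\ell^1}+\epsilon_0$ of $v$. By Step 1, the largest column error $\epsilon_j$ after $j$ doublings therefore satisfies
\[
\epsilon_{j+1}\le C(\epsilon_j+\epsilon_j^2)+\cO(h^\infty),
\]
with $C$ independent of $J$. There are $\cO(\cL)$ doublings, so errors grow by a fixed power of $1/h$ and remain $\cO(h^\infty)$. The same is then true in the Euclidean operator norm. With parallel sorting, this step has work $\tO(h^{-3}+Nq')=\tO(h^{-3})$ and depth $\tO(1)$.

\emph{Step 4: the map $\widetilde Z$.}
For $l=1$, \eqref{eq:double} writes $E_1(t_0)$ as the product of $E_1(1)$ and the $\cO(\cL)$ bounded factors $I+e^{-\eta t}U(t)$. Using the computed sparse factors, followed by $P$, we get $\widetilde E=E+\cO(h^\infty)$ on $\cH_{\rm odd}$. It is applied with work $\tO(h^{-3})$. So are $W$ and $W^*$, by local FFTs. Define
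\[
\widetilde Z=\sum_{j<J}\big(\widetilde E(I-WW^*)\big)^j\widetilde E .
\]
Since $\|Y^{-1}\|^2\lesssim\eta^{-1}$, we have $\widetilde E=Y\widetilde XY$ with $\widetilde X=X+\cO(h^\infty)$. The second series in~\eqref{eq:Z} shows that $\widetilde Z=Z+\cO(h^\infty)$.

\emph{Step 5: the map $\widetilde K$.}
The matrix $G_l=W^*E^lW$ has the entries $(\varpi_z\varpi_{z'})^{-1/2}\ip{E^l\psi_z}{P\psi_{z'}}$, and $P\psi_{z'}$ is a combination of at most eight reflected packets. Step 3 therefore gives $\widetilde G_l=G_l+\cO(h^\infty)$ for $l\le J$.

Column $z$ of $\widetilde G_l$ is supported in $\Gamma\cap\cZ_{z,l}$, where $\cZ_{z,l}$ has at most $8q'$ elements. The set $\cZ_{z,l}$ does not depend on $\Gamma$, because Step 3 treats each column separately. By~\eqref{eq:prob}, the expected size of the intersection is $\cO(q\cL^5)$. Chernoff's bound and a union bound show that all these intersections have at most $q\cL^6$ elements, with probability $1-\cO(h^\infty)$. Each $\widetilde G_l$ then has $\tO(h^{-2})$ nonzero entries.

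It remains to express $K$ through the $G_l$. Consider the formal power series
\[
Z(\theta)=\sum_{j\ge0}\theta^{j+1}\big(E(I-WW^*)\big)^jE,\quad K(\theta)=I-W^*Z(\theta)W,\quad G(\theta)=\sum_{l\ge1}\theta^lG_l .
\]
The identity $(I-\theta E)Z(\theta)=\theta E(I-WW^*Z(\theta))$ gives $I-K(\theta)=G(\theta)K(\theta)$. Hence $K(\theta)=(I+G(\theta))^{-1}$.

Work modulo $\theta^{J+1}$, and take as norm the sum of the norms of the coefficients. By~\eqref{eq:Z}, $K(\theta)$ has norm at most $10$, and its coefficients sum to $K+\cO(2^{-J})$. A Neumann series in this algebra gives $(I+\widetilde G(\theta))^{-1}=K(\theta)+\cO(h^\infty)$. Let $\widetilde K$ be the sum of the coefficients of this inverse. Explicitly,
\[
\widetilde Ky=\sum_{j=0}^Jy_j,\qquad y_0=y,\qquad y_j=-\sum_{l=1}^j\widetilde G_ly_{j-l}.
\]
This takes $\cO(J^2)$ sparse products. The same recursion with $\widetilde G_l^*$ applies $\widetilde K^*$.
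\end{proof}

\subsubsection{Solution of the reduced system}
In the next two lemmas we condition on the events in Theorem~\ref{thm:reduce} and Lemma~\ref{lem:sparse}, so that $\|\widetilde K\|\le11$. We assume that $\|\widetilde K^{-1}\|\le h^{-M_1}$ for a fixed $M_1$, and we fix $n$. A linear map $b\mapsto y$ is called an \emph{admissible solver} if
\begin{itemize}
\item $\|\widetilde Ky-b\|\le h^n\|b\|$ for all $b$;
\item it is built with work $\tO(h^{-4})$ and applied with work $\tO(h^{-3})$;
\item both computations have depth $\tO(h^{-1})$ and use storage $\tO(h^{-3})$.
\end{itemize}

The first lemma is a Hermitian form of the construction in~\cite{eberly}, with a divide-and-conquer recursion of the type in~\cite{bgy}. We give the proof because we need its depth and storage. We use the theorem of Kaltofen and Pan~\cite{kp} that a nonsingular $m\times m$ matrix over a field of characteristic zero can be inverted by a randomized algorithm with work $\cO(m^3\log m)$ and depth $\cO(\log^2m)$. Its failure probability can be made arbitrarily small by enlarging the set from which the random elements are drawn.

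\begin{lemma}[Krylov variant]\label{lem:krylov}
An admissible solver can be built with probability $1-\cO(h^n)$.
\end{lemma}
\begin{proof}
Let $m=\lceil N^{1/2}\rceil=\tO(h^{-1})$, and pad $\widetilde K$ with an identity block so that its size is $m^2$. Let $\Xi$ consist of the first $m$ columns of the identity. Let $\mathcal J$ be block tridiagonal, with zero diagonal blocks and $m\times m$ identity blocks beside the diagonal. Draw $t$ uniformly from $(0,h^{n+3M_1+1})$, and set
\[
\mathsf B=\widetilde K^*\widetilde K+t\mathcal J,\qquad \mathcal K=[\Xi,\mathsf B\Xi,\dots,\mathsf B^{m-1}\Xi].
\]
Then $\mathsf B\ge h^{2M_1}/2$. The vector $y=\mathsf B^{-1}\widetilde K^*b$ satisfies $\widetilde K^{-1}b-y=t\mathsf B^{-1}\mathcal J\widetilde K^{-1}b$, so it has the required accuracy. The determinant of $\mathcal K$ is a polynomial in $t$ with leading coefficient $\det[\Xi,\mathcal J\Xi,\dots,\mathcal J^{m-1}\Xi]=1$. Hence $\mathcal K$ is almost surely invertible. It remains to apply $\mathsf B^{-1}$.

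\emph{A formula for the inverse.}
Block Gram--Schmidt orthogonalization of $\mathcal K$ in the $\mathsf B$ inner product, without normalization, gives the Lanczos recurrence
\[
\mathsf X_{j+1}=\mathsf B\mathsf X_j-\mathsf X_j\mathsf a_j-\mathsf X_{j-1}\mathsf b_j,\qquad \mathsf X_0=\Xi,\quad\mathsf X_{-1}=0,\quad 0\le j<m .
\]
Here $\mathsf D_j=\mathsf X_j^*\mathsf B\mathsf X_j$ is positive definite, $\mathsf a_j=\mathsf D_j^{-1}\mathsf X_j^*\mathsf B^2\mathsf X_j$ and $\mathsf b_j=\mathsf D_{j-1}^{-1}\mathsf D_j$, with $\mathsf D_{-1}=I$. The blocks $\mathsf X_j$ are never computed. Define matrix polynomials by
\[
\mathsf P_{j+1}(\theta)=\mathsf P_j(\theta)(\theta-\mathsf a_j)-\mathsf P_{j-1}(\theta)\mathsf b_j,\qquad\mathsf P_0=I,\quad\mathsf P_{-1}=0 .
\]
If $\mathsf P_{j,i}$ are their coefficients, then $\mathsf X_j=\sum_i\mathsf B^i\Xi\mathsf P_{j,i}$. Therefore
\[
\mathsf B^{-1}=\sum_{j<m}\mathsf X_j\mathsf D_j^{-1}\mathsf X_j^*=\mathcal K\Theta\mathcal K^*,\qquad
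\sum_{i,l}\Theta_{il}\theta^i\vartheta^l:=\sum_{j<m}\mathsf P_j(\theta)\mathsf D_j^{-1}\mathsf P_j(\vartheta)^*,
\]
with $\theta,\vartheta$ real. Since $\mathsf a_j\mathsf D_j^{-1}$ is Hermitian, the last sum telescopes after multiplication by $\theta-\vartheta$. The result is the Christoffel--Darboux expression
\[
\mathsf P_m(\theta)\mathsf D_{m-1}^{-1}\mathsf P_{m-1}(\vartheta)^*-\mathsf P_{m-1}(\theta)\mathsf D_{m-1}^{-1}\mathsf P_m(\vartheta)^* .
\]
Comparing coefficients, with out-of-range coefficients equal to zero, gives
\[
\Theta_{il}=\sum_{r\ge0}\Big(\mathsf P_{m,i+1+r}\mathsf D_{m-1}^{-1}\mathsf P_{m-1,l-r}^*-\mathsf P_{m-1,i+1+r}\mathsf D_{m-1}^{-1}\mathsf P_{m,l-r}^*\Big).
\]
Each of the two terms is a block Hankel matrix times a block Toeplitz matrix. Thus $\Theta$ is stored in $\cO(m^3)$ numbers and applied by FFT with work $\cO(m^3\log m)$. Applying $\mathcal K$ or $\mathcal K^*$ to a vector takes $m-1$ products with $\mathsf B$. This proves the bounds for the solution phase.

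\emph{Setup.}
Put $\mathsf C_j(\theta)=\sum_{i\ge0}\theta^i\,\Xi^*\mathsf B^{i+j+1}\mathsf X_j$ and $\mathsf C_{-1}=I$. The Lanczos recurrence and orthogonality give $\mathsf C_j(0)=\mathsf D_j$ and
\[
\theta^2\mathsf C_{j+1}=\mathsf C_j(I-\theta\mathsf a_j)-\mathsf C_{j-1}\mathsf b_j,\qquad 0\le j<m .
\]
The vanishing of the two lowest coefficients on the right determines $\mathsf b_j$ and $\mathsf a_j$. Hence $r$ consecutive steps, starting at $j$, depend only on $(\mathsf C_{j-1},\mathsf C_j)$ modulo $\theta^{2r}$. Moreover,
\[
\theta^{2r}(\mathsf C_{j+r-1},\mathsf C_{j+r})=(\mathsf C_{j-1},\mathsf C_j)\mathsf T
\]
for a $2m\times2m$ matrix polynomial $\mathsf T$ of degree at most $2r$.

We first compute $\mathsf C_0$ modulo $\theta^{2m}$. This takes $2m$ successive products of $\mathsf B$ with a block of $m$ vectors, since multiplication by $\Xi^*$ only selects rows. The work is $\tO(h^{-4})$, the depth is $\tO(m)$, and only the current block is stored.

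We then perform the $m$ steps recursively. To do $r$ steps, do the first half, update the pair of series with the resulting $\mathsf T$, do the second half, and multiply the two polynomials $\mathsf T$. By FFT, the update and the multiplication need $\cO(r)$ products of $m\times m$ matrices. A single step needs $\cO(1)$ products and inversions. A product tree then gives $\mathsf P_{m-1}$ and $\mathsf P_m$. In total there are $\cO(m\log m)$ matrix products and inversions. We do them one after another, each with work and storage $\tO(m^3)$ and depth $\tO(1)$. This proves the setup bounds.
\end{proof}

\begin{lemma}[Deflation variant]\label{lem:deflate}
Let $\tau=h/(100\cL^2)$ and $m=\min\{N,\lceil h^{-1-\delta}\rceil\}$. If $\nn(\widetilde K,\tau)\le m$, then Chebyshev iteration followed by one correction from a coarse space of dimension at most $m$ gives an admissible solver, with probability $1-\cO(h^n)$.
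\end{lemma}
\begin{proof}
Let $r$ be the Chebyshev polynomial of degree $\lceil J/\tau\rceil=\tO(h^{-1})$ for the interval $[\tau^2,121]$, normalized by $r(0)=1$. On this interval $|r|\le2e^{-2J/11}=\cO(h^\infty)$. Put $T=r(\widetilde K^*\widetilde K)$, and draw an $N\times m$ standard complex Gaussian matrix $\Xi$. The coarse space is the range of $T\Xi$.

Given $b$, Chebyshev iteration for the normal equations, started from zero, produces $y_0$ with $\widetilde K^{-1}b-y_0=T\widetilde K^{-1}b$. Let $y$ minimize $\|\widetilde Ky-b\|$ over $y_0+\operatorname{range}(T\Xi)$.

Let $V$ have as columns orthonormal eigenvectors for the $m$ smallest eigenvalues of $\widetilde K^*\widetilde K$. By hypothesis, $T=TVV^*+\cO(h^\infty)$. The matrix $V^*\Xi$ is square and standard Gaussian. Each of its columns is within distance $t$ of the span of the others with probability at most $t^2$, and the reciprocals of these distances are the row norms of its inverse. Hence $\|(V^*\Xi)^{-1}\|$ and $\|\Xi\|$ are bounded by a fixed power of $1/h$ with probability $1-\cO(h^n)$. Since $V^*$ annihilates $I-\Xi(V^*\Xi)^{-1}V^*$, we then have
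\[
T=T\Xi(V^*\Xi)^{-1}V^*+\cO(h^\infty).
\]
Thus $\widetilde K^{-1}b-y_0$ is within $\cO(h^\infty)\|b\|$ of the coarse space, which gives the required accuracy.

Computing $T\Xi$ takes $\tO(h^{-1})$ successive products of $\widetilde K$ or $\widetilde K^*$ with a block of $m$ vectors. Gram--Schmidt orthogonalization of $\widetilde KT\Xi$ has work $\cO(Nm^2)$ and depth $\tO(m)$. We store the orthonormal vectors and their preimages under $\widetilde K$. A solve then takes $\tO(h^{-1})$ products with a single vector and $\cO(Nm)$ further operations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{eq:poly}, $\nn(A_h,h^{M+1})=0$ for large $k$. Theorem~\ref{thm:reduce}(b) gives $\nn(K,2h^{M+1})=0$, and so $\|\widetilde K^{-1}\|\le h^{-M-1}$ by Lemma~\ref{lem:sparse}. Thus Lemma~\ref{lem:krylov} applies. If \eqref{eq:count} holds, then
\[
\nn(\widetilde K,\tau)\le\nn(K,2\tau)\le\nn(A_h,h^2)\le h^{-1-\delta},
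\]
and Lemma~\ref{lem:deflate} applies as well. In either case we take $n\ge M+2$.

In Step 4 of Algorithm~\ref{alg}, we have $\|\tilde b\|\lesssim\eta^{-1}h^{-1/2}\|F\|$ and $\|y\|\le2h^{-M-1}\|\tilde b\|$. Replacing $\widetilde Z$ and $\widetilde K$ by $Z$ and $K$ therefore changes each term of~\eqref{eq:residual} by $\cO(h^\infty)\|F\|$. It follows that
\[
\|F-A_hB_hF\|\le\eta\|W\|h^n\|\tilde b\|+\cO(h^\infty)\|F\|\lesssim h^{n-1}\|F\| .
\]
For large $k$ this is at most $k^{-M}\|F\|$, and the total failure probability is at most $k^{-M}$. The cost bounds follow from Lemmas~\ref{lem:sparse}--\ref{lem:deflate} on choosing $\delta$ with $C_1\delta<\varepsilon$.
\end{proof}

\subsection{Proof of the bounds on the exceptional wavenumbers}
We use spectral averaging, in the spirit of Wegner's estimate~\cite{wegner}. This needs an exactly dissipative matrix, whereas \eqref{eq:diss} has an error $C_0h^2$. For Theorem~\ref{thm:most}(a) we remove this error by showing that approximate null vectors are small in the PML.

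\begin{lemma}[Spectral averaging]\label{lem:wegner}
Let $\Sigma$ be Hermitian and independent of $k\in\mathcal I$, with $\|\Sigma\|\lesssim h$. Suppose that $A'=A-\ii\Sigma$ satisfies $\im\ip{A'u}u\le0$ for all $u\in\cH$. Then
\[
\int_{\mathcal I}\nn(A',t)\,dk\lesssim t\,h^{-3}\cL^4,\qquad 0<t\le h .
\]
\end{lemma}
\begin{proof}
Write $A'=A_{\rm ms}^{1/2}(L-\omega)A_{\rm ms}^{1/2}$, where $L$ is independent of $k$ and $\im L\le0$. Then $\nn(A',t)\le\nn(L-\omega,t')$ with $t'=Ct$. Put $\Upsilon(\theta)=\im\tr(L-\theta)^{-1}$ for $\im\theta>0$.

The matrix $R=(L-\omega-\ii t')^{-1}$ satisfies $t'R^*R\le\im R$. It has at least $\nn(L-\omega,t')$ singular values that are at least $1/(2t')$. Hence
\[
\nn(A',t)\le4t'\,\Upsilon(\omega+\ii t').
\]
The function $\Upsilon$ is a sum of Poisson kernels, one for each eigenvalue of $L$. With $\omega_*=(k_*h)^2$, their convolution identity gives
\[
\int_{|\omega-\omega_*|\le\eta}\Upsilon(\omega+\ii t')\,d\omega
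\le\int_\R\frac{2\eta^2\,\Upsilon(\omega+\ii t')}{(\omega-\omega_*)^2+\eta^2}\,d\omega
=2\pi\eta\,\Upsilon(\omega_*+\ii(\eta+t')).
\]
At $k=k_*$, the matrix $A'-\ii(\eta+t')A_{\rm ms}$ differs from $A-\ii\eta$ by $\cO(\eta)$, and its inverse has norm $\cO(\eta^{-1})$. By the resolvent identity, this inverse has trace norm $\cO(\eta^{-1}\tr|E|)$. Lemma~\ref{lem:lev} therefore bounds the last display by $Ch^{-2}\cL^4$. On $\mathcal I$ we have $|\omega-\omega_*|\le\eta$ and $dk\simeq h^{-1}d\omega$, which completes the proof.
\end{proof}

\begin{lemma}[Packets travelling along the PML]\label{lem:glance}
There is $c_1>0$ such that, if $z=(y,\xi)\in\cZ$ has $\sigma(y_i)>0$ and $|\xi_i|\le c_1$ for some $i$, then
\[
|\ip u{\psi_z}|\lesssim h^{-3}\|Au\|+\cO(h^\infty)\|u\|,\qquad u\in\cH .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:symbol}(b) and compactness, including in $\omega$, there are $c_1,c_2,T_0>0$ such that each such $z$ satisfies $|p(\Phi_{-ht}z)|\ge2c_2$ for some $t\in[0,T_0/h]$. Since $\|u-U(t)u\|\lesssim h^{-1}\|Au\|$, it suffices to bound
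\[
\ip{U(t)u}{\psi_z}=\sum_{z'}\ip u{\psi_{z'}}\ip{U(t)\psi_{z'}}{\psi_z}.
\]
If $|p(z')|<c_2$, then $\dist(\Phi_{ht}z',z)\gtrsim1$. By Lemma~\ref{lem:prop}, these terms contribute $\cO(h^\infty)\|u\|$.

If $|p(z')|\ge c_2$, then \eqref{eq:expand} for $A^*$ gives
\[
\psi[z',\phi]=\overline{p(z')}^{\,-1}A^*\psi[z',\phi]+h^{1/2}\psi[z',\phi_2],
\]
with $\phi_2$ bounded in $\mathcal S$. Iterating, for every $j$ we get $\psi_{z'}=A^*v+\cO(h^j)$, with $\|v\|$ bounded independently of $j$ when $h$ is small. Hence $|\ip u{\psi_{z'}}|\lesssim\|Au\|+\cO(h^\infty)\|u\|$. There are $\cO(h^{-3})$ such terms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:most}]
For (b), take $\Sigma=C_0h^2I$, which is allowed by~\eqref{eq:diss}. Then $\nn(A_h,h^2)\le\nn(A',(1+C_0)h^2)$. The assertions follow from Lemma~\ref{lem:wegner} and Markov's inequality.

For (a), let $\Sigma$ be multiplication by $h\sum_i\mu_i$, which is allowed by~\eqref{eq:diss2}. Suppose that the bound in (a) fails at $k$. Then there is $u$ with $\|u\|=1$ and $\|Au\|\le h^{2n}$.

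Let $\Omega_y=y+(-2H,2H)^3$. For a centre $y$ with $\sigma(y_i)>0$, \eqref{eq:planch} and $|d_i\chi_y|\lesssim h^{1/2}$ give
\[
\|\chi_yu\|^2\lesssim\|d_iu\|_{\ell^2(\Omega_y)}^2+h\|u\|_{\ell^2(\Omega_y)}^2+\sum_{|\xi_i|\le c_1}|\ip u{\psi_{(y,\xi)}}|^2 .
\]
Multiply by $\mu_i(y)$ and sum over $y$ and $i$, recalling that $\mu_i\simeq\mu_i(y)$ on $\Omega_y$. For each $i$, the centres with $\sigma(y_i)=0$ contribute at most $h^{2n}$ to $\sum_y\mu_i(y)\|\chi_yu\|^2$. With Lemma~\ref{lem:glance} and then~\eqref{eq:diss3}, we obtain
\[
\|u\|_\mu^2\lesssim|u|_\mu^2+h\|u\|_\mu^2+h^{4n-9}+h^{2n}\lesssim h\|u\|_\mu^2+h^{2n},
\]
where we used $n\ge5$. Thus $\|u\|_\mu\lesssim h^n$, and $\|A'u\|\le Ch^{n+1}$.

So $\nn(A',Ch^{n+1})\ge1$ at every $k$ where (a) fails. By Lemma~\ref{lem:wegner}, these $k$ form a set of measure $\cO(h^{n-2}\cL^4)$.
\end{proof}

\subsection{Proof of accuracy for the continuous problem}
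\begin{proof}[Proof of Corollary~\ref{cor:pde}]
Let $u$ be any solution of~\eqref{eq:weak}. Its odd periodic extension solves $\mathcal Au=\omega f$ on $\T$, where
\[
\mathcal A=-h^2\sum_i(\gamma_i^{-1}\partial_i)^2-\omega c^{-2}.
\]
The semiclassical principal symbol of $\mathcal A$ is $\sum_i\gamma_i^{-2}\xi_i^2-\omega c^{-2}$. As in Lemma~\ref{lem:symbol}, it can vanish only where $|\xi|^2=\omega c^{-2}\le2$. The numbers $\gamma_i^{-2}$ lie in a compact subset of an open half-plane bounded by a line through the origin. Hence the symbol has modulus $\gtrsim1+|\xi|^2$ for $|\xi|\ge3/2$, and a unimodular multiple of $a$ satisfies a G\aa rding inequality.

Choose $\phi,\tilde\phi\in C_c^\infty((-2,2)^3)$, even in each variable, with $\tilde\phi=1$ on $[-3/2,3/2]^3$ and $\phi=1$ near $\supp\tilde\phi$. The semiclassical elliptic estimate~\cite[Theorem~E.33]{dz} gives, for every $j$,
\[
\|(1-\phi(-\ii h\nabla))u\|_{H^1_k(\T)}\lesssim\|(1-\tilde\phi(-\ii h\nabla))\mathcal Au\|_{L^2(\T)}+C_jh^j\|u\|_{L^2(\T)} .
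\]
The first term on the right vanishes by the assumption on $f$. In the space (ii), we have $\phi(-\ii h\nabla)u=v_h$ for some $v\in\cH_{\rm odd}$. Therefore
\[
\|u-v_h\|_{H^1_k(\T)}+\|A_hv-F\|=\cO(h^\infty)\|u\|_\T .
\]
Since $\|F\|\lesssim\|f\|_\T$, \eqref{eq:poly} gives $\|u\|_\T\lesssim k^M\|f\|_\T$. Taking $f=0$ proves uniqueness, and the Fredholm alternative gives existence. Finally,
\[
\|v-B_hF\|\le k^M\big(\|A_hv-F\|+k^{-2M}\|F\|\big)\lesssim k^{-M}\|f\|_\T .
\]
The $H^1_k$ and $L^2$ norms are equivalent on the Galerkin space, so the result follows.
\end{proof}

\section{Conclusion}\label{sec:concl}
For smooth three-dimensional media with a fixed smooth PML, trapping does not prevent solution in $\cO(k^{1+\varepsilon})$ time on $k^3$ processors, in exact arithmetic with shared memory. This holds whenever the discrete inverse is polynomially bounded, and hence outside a small set of wavenumbers. The storage and the work per right-hand side are almost linear in the number of unknowns. The exponents come from a simple balance: the reduced system has about $k^2$ unknowns, so $k^3$ processors can advance about $k$ vectors at once, and about $k$ such steps suffice.

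Several questions remain open. The sparsity argument needs a smooth wave speed and does not cover interfaces or obstacles. The sparse products use communication between distant processors, unlike a one-level Schwarz iteration. We also do not know whether the setup exponent $4$ can be lowered for general trapping, or how the deflation variant performs at practical wavenumbers.

\end{document}
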